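# A separation theorem in segmentation, with application to hyperspectral images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each pixel of an image carries a spectrum drawn from a mixture of two unknown laws, with a weight that varies from pixel to pixel. We characterize the minimax error for the weights when both the class of weight images and the class of laws are arbitrary. Under mild conditions, it is the error of a grey level denoising problem in Gaussian noise, up to constant factors in the error and the sample size. The signal to noise ratio is the best out-of-sample $R^2$ that a supervised learner could reach with one labelled spectrum per pixel. Reducing every spectrum to a single number and then regularizing in space is therefore optimal. The reduction can be learned from the image without any label, even when no pixel is pure. The learning set is needed only to calibrate two scalars. We deduce sharp thresholds for sparse Gaussian spectra and for nonparametric spectra.

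## 1. Introduction

We observe an image $X=(X[1],\dots,X[N])$ whose entries, the spectra, lie in a measurable space $\mathcal X$. The hidden labels $Y[i]\in\{\pm1\}$ are independent with means $m[i]$. Given the labels, the spectra are independent and $X[i]\sim P_{Y[i]}$, where $P=(P_+,P_-)$ is an unknown pair of laws. Thus $X[i]\sim P_{m[i]}$, with the notation
$$P_t=\tfrac{1+t}2P_++\tfrac{1-t}2P_-,\qquad \bar P=P_0 .$$
We also observe an independent learning set of $n$ spectra from each law. Prior knowledge consists of a *spatial class* $\Theta\subset[-1,1]^N$ containing the weight image $m$, and a *spectral class* $\mathcal P$ containing $P$.

Write $\langle u,w\rangle=N^{-1}\sum_iu[i]w[i]$ and $\|u\|^2=\langle u,u\rangle$. We study the minimax error
$$\mathcal R=\inf\Big\{r:\ \exists\,\hat m,\ \inf_{m\in\Theta,\,P\in\mathcal P}\mathbb P(\|\hat m-m\|\le r)\ge0.99\Big\}.$$
This loss controls segmentation. If $|m[i]|\ge b$ for all $i$, then $\operatorname{sign}\hat m$ misses the dominant class on a fraction at most $\|\hat m-m\|^2/b^2$ of the pixels. When all pixels are pure ($b=1$), this fraction is the Hamming error on the labels.

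**The two step question.** Girard [9] proposed to estimate the laws from the learning set, with a dimension reduction, and then to estimate the weights by the mixlet method of Kolaczyk, Ju and Gopal [12]. His bounds add a spatial term to a learning term, which is small only when both laws are estimated accurately. For sparse Gaussian spectra in $\mathbb R^p$ with known covariance, he states an excess risk of order $\sqrt{\log N/N}+\log p/\sqrt n$. No lower bound is given.

This leaves open whether anything is lost by treating the spectral and spatial problems separately, and how many labelled spectra are really needed. We answer both questions for the estimation of the weights.

**The optimal rate.** Let $H(r)$ be the local metric entropy of $\Theta$. Let $\iota(T)$ be the largest out-of-sample $R^2$ for predicting a label from a spectrum that can be guaranteed over $\mathcal P$ with $T$ labelled spectra. Informally, Theorem 1 says that $\mathcal R$ is the solution $r$ of
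$$N\,\iota(N)\,r^2\asymp H(r),\qquad\text{for every $n$ with }\ N/H(r)\lesssim n\le N. \tag{1}$$
The spectral class enters through one number, which does not depend on the spatial class. The argument of $\iota$ is $N$ and not $n$: an unlabelled image of mixed pixels is worth a constant times $N$ labelled spectra. No structure is assumed on $\mathcal P$, and its laws may be impossible to estimate.

**Earlier work.** For known noise, equations such as (1) go back to Le Cam and Birgé [3, 15]; see [13] for images. For unknown laws, the closest results concern particular pairs $(\Theta,\mathcal P)$.

- Ndaoud [17] identified the effective signal to noise ratio of an isotropic Gaussian mixture. Kaddouri and Ndaoud [11] showed that it also governs labels forming a Markov chain. In these models they obtain sharp constants and efficient algorithms, which we do not.
- Gerber and Polyanskiy [8] determined, for several spectral classes, when one homogeneous block of observations can be classified from labelled samples. Kumar, Pote and Scarlett [14] clustered many such blocks on a finite alphabet.
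- It is known that two mixtures with different weights can serve to train a classifier [20], and that a black box predictor can be calibrated to estimate class proportions [16].

We know of no earlier characterization valid for arbitrary spatial and spectral classes.

**Structure of the paper.** Section 2 gives the algorithm and the main theorem. Section 3 explains how the reduction is learned without labels. Section 4 gives explicit rates, and Section 5 concludes. All proofs are in Section 6.

## 2. Algorithm and main result

### 2.1 The spectral and spatial complexities

A *supervised sample* consists of independent copies of $(X,Y)$, with $Y$ uniform on $\{\pm1\}$ and $X\sim P_Y$. A *feature* is a measurable function $f:\mathcal X\to[-1,1]$. Its gap and its $R^2$ are
$$g(f)=P_+f-P_-f,\qquad G(f)=1-\mathbb E(Y-f(X))^2=g(f)-\bar Pf^2 .$$

**Definition 1.** $\iota(T)=\iota_{\mathcal P}(T)$ is the supremum of the numbers $x$ with the following property. Some possibly randomized learner, given a supervised sample of size $\lfloor T\rfloor$, returns a feature $\hat f$ with $\mathbb P(G(\hat f)\ge x)\ge1/2$ for every $P\in\mathcal P$.

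The function $\iota$ is nondecreasing, with values in $[0,1]$.

**Definition 2.** $H(s)$ is the logarithm of the largest cardinality of a subset of $\Theta$ whose pairwise distances all lie in $[s,4s]$. The critical radius is
$$r_\Theta(\lambda)=\sup\{s>0:\ H(s)>\lambda s^2\},\qquad\sup\emptyset=0 .$$

If $m$ is observed in Gaussian white noise of variance $\sigma^2$ per pixel, the classical arguments of [3, 15] place the minimax error between $\frac12r_\Theta(CN/\sigma^2)$ and $Cr_\Theta(cN/\sigma^2)$.

### 2.2 The procedure

Split the pixels at random into two halves.

1. **Learning step.** From each half, without labels, learn a feature as in Section 3.
2. **Calibration.** For a pixel $i$, let $f$ be the feature learned on the other half. Let $\hat\mu_\pm$ be the means of $f$ on the two classes of the learning set, and put
$$\xi[i]=\frac{2f(X[i])-\hat\mu_+-\hat\mu_-}{\hat\mu_+-\hat\mu_-}.$$
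Set $\xi[i]=0$ if the denominator vanishes.
3. **Segmentation step.** Let $\hat m$ minimize $\|\xi-u\|$ over $u$ in a net of $\Theta$.

### 2.3 Theoretical result

Fix $a\in(0,1/2]$. We take $N$ divisible by $4$ and $1\le n\le N$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $a$.

**Assumption 1** (the image has contrast). Every $m\in\Theta$ satisfies $\min_tN^{-1}\sum_i|m[i]-t|\ge a$.

**Assumption 2** (no pixel is pure). $\Theta\subset[-1+a,1-a]^N$.

**Theorem 1.** *There are constants $c,C$ such that the following holds for all $\mathcal X$, $\mathcal P$ and $\Theta$.*

*(i) Under Assumption 1, if $N\iota(cN)\ge C\log N$, the procedure of Section 2.2 gives*
$$\mathcal R\le C\,r_\Theta\big(cN\iota(cN)\big)+\frac C{\sqrt{n\,\iota(cN)}} .$$

*(ii) Under Assumption 2,*
$$\mathcal R\ge\tfrac12\,r_\Theta\big(CN\iota(CN)\big).$$

We comment on the assumptions.

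- Part (ii) applies to all estimators, however they combine spatial and spectral information, and even when $n=N$.
- Assumption 1 is what allows the image to act as a learning set. A constant image is merely an unlabelled sample from one law.
- Assumption 2 is made in [9]. Part (i) does not need it, but part (ii) does. If $P_+$ and $P_-$ are known and mutually singular, a pure image is observed without error.

The calibration term cannot be removed in general.

**Proposition 1.** *Suppose that $\mathcal P$ contains $(P_{t+1/2},P_{t-1/2})$ for all $t\in[0,1/4]$ and all $P$ in some class $\mathcal P_0$. Suppose that, for some $m$, $\Theta$ contains $m-u\mathbf 1$ for all $u\in[0,a]$. Then*
$$\mathcal R\ge c\min\big\{1,(n\,\iota_{\mathcal P_0}(CN))^{-1/2}\big\}.$$

For the Hölder class of Section 4, one can take for $\mathcal P_0$ the same class with twice the separation.

## 3. Handling the learning step without labels

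A rough guess of the weight image gives each pixel a noisy label. The learner of Definition 1 may be useless on such labels, since nothing is assumed about its stability. The next result shows that another learner always does as well, up to constants.

Call a law $q$ of $(Y,V)\in\{\pm1\}^2$ *$\gamma$-informative* if $\mathbb EV=0$ and $\mathbb E[VY]\ge\gamma$. A *$q$-sample* consists of independent copies of $(X,V)$, where $(Y,V)\sim q$ and, given $(Y,V)$, $X\sim P_Y$.

**Proposition 2.** *For $\gamma,\delta\in(0,1)$ there are $c,C$, depending only on $\gamma$ and $\delta$, with the following property. Let $T\iota(T)\ge C$ and let $q$ be $\gamma$-informative. Then a learner using a $q$-sample of size at most $CT$ returns, with probability at least $1-\delta$ for every $P\in\mathcal P$, a feature $f$ such that*
$$2\,\mathbb E[Vf(X)]-\mathbb Ef(X)^2\ge c\,\iota(T).$$

Write $\iota=\iota(c_0N)$ and $\lambda=c_1N\iota$, where $c_0,c_1$ are small constants. Put $\gamma=a/4$ and $\tau=\gamma^2/32$. The learning step reads one half of the pixels, in random order.

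1. Take a maximal $(a/4)$-separated subset of $\Theta$. For each of its points $u$, choose a *template* $v\in\{\pm1\}^N$ that maximizes $\langle v,u\rangle$ subject to $\sum_iv[i]=0$.
2. Consider each template $v$ and each $\gamma$-informative $q$ whose masses are multiples of $1/N$. Run the learner of Proposition 2, with $T=\lfloor c_0N\rfloor$, on the first pairs $(X[i],v[i])$. Call its output $f_{v,q}$.
3. Let $S$ consist of the last $N/4$ pixels of the half, and let $\tilde v=(v-\operatorname{avg}_Sv)/2$. Return the candidate $\hat f=f_{v,q}$ with the largest score
$$\operatorname{avg}_{i\in S}\big\{\tilde v[i]f_{v,q}(X[i])-\tau f_{v,q}(X[i])^2\big\}.$$

**Theorem 2.** *There are $c_0,c,C$ such that the following holds for every small enough $c_1$. Suppose that Assumption 1 holds, $N\iota\ge C\log N$ and $r_\Theta(\lambda)<a/4$. Then, for all $m\in\Theta$ and $P\in\mathcal P$, with probability at least $0.999$,*
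$$|g(\hat f)|\ge c\,(\iota+\bar P\hat f^2). \tag{2}$$

## 4. Application to hyperspectral image segmentation

### 4.1 Two spectral classes

The *sparse Gaussian class* consists of the pairs $P_\pm=\mathcal N(\mu_\pm,I_p)$ such that $\mu_+-\mu_-$ has at most $p_0$ nonzero entries and Euclidean norm at least $\Delta$.

The *Hölder class* consists of the pairs of densities on $[0,1]^p$ that are bounded by $2$, are $\alpha$-Hölder with constant $1$ for a given $\alpha\le1$, and are at $L^2$ distance at least $\Delta$. For this class, constants may depend on $\alpha$ and $p$.

Define
$$\Delta_*^2(T,k)=\begin{cases}\dfrac1T\Big(k+p_0\log\big(1+\sqrt{pk}/p_0\big)\Big)&\text{(sparse Gaussian)},\\[3mm]\dfrac kT+\Big(\dfrac{\sqrt k}T\Big)^{4\alpha/(4\alpha+p)}&\text{(Hölder)}.\end{cases}$$

**Proposition 3.** *Let $C\le k\le T/4$. If $\Delta\ge C\Delta_*(T,k)$, then $T\iota(T)\ge k$. If $T\iota(T)\ge k$, then $\Delta\ge c\Delta_*(T,k)$.*

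### 4.2 The $d$-dimensional image

Let the pixels be the $N=2^{Jd}$ dyadic cubes of $[0,1]^d$, with $d\ge2$. Fix $\beta$ large enough in terms of $d$. Consider sets $E$ whose boundary meets at most $\beta2^{j(d-1)}$ dyadic cubes of side $2^{-j}$ for every $j$, as in the regularity condition of [9]. We also require $E$ to contain between $N/4$ and $3N/4$ pixel centres.

Let $\Theta_d$ consist of the images equal to $1/2$ at the centres lying in such a set $E$ and to $-1/2$ elsewhere. On $\Theta_d$, the squared distance is the normalized Hamming distance. Hence $\mathcal R^2$ is, within a factor $4$, the minimax proportion of pixels assigned to the wrong region.

**Corollary 1.** *Let $\Theta=\Theta_d$, $\ C\log N\le\varepsilon^{-d}\le cN$ and $N\varepsilon^{d-1}\le n\le N$. For both spectral classes,*
$$\Delta\ge C\Delta_*(N,\varepsilon^{-d})\ \Longrightarrow\ \mathcal R^2\le\varepsilon\ \Longrightarrow\ \Delta\ge c\,\Delta_*(N,\varepsilon^{-d}).$$
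*The constants also depend on $d$ and $\beta$.*

In the Hölder case, the threshold lies far below the density estimation rate $N^{-\alpha/(2\alpha+p)}$ whenever $\varepsilon^{-d}\ll N^{p/(2\alpha+p)}$. Segmentation is then possible although the error in estimating either law exceeds the distance between the two.

**Remark 1.** Suppose, as in [9], that the classes are a constant distance apart and the Fisher direction has $p_0$ nonzero entries. Sparse half-spaces have VC dimension $O(p_0\log(ep))$. When $N\gtrsim p_0\log(ep)$, empirical risk minimization therefore finds a classifier with error at most $1/2-c$, and a small multiple of it has $G\gtrsim1$. Theorem 1 then gives
$$\mathcal R^2\lesssim N^{-1/d}+1/n$$
on $\Theta_d$. The covariance need not be known or diagonal, and the required number of labelled spectra does not depend on $p$.

## 5. Conclusion

Estimating the weights of a hyperspectral image splits into two problems that can be studied separately: the supervised prediction of one label, and the denoising of a grey level image. An entropy bound for the second and a learning curve for the first combine through (1).

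The theorem concerns two classes and a fixed confidence level. Its two bounds involve $\iota(cN)$ and $\iota(CN)$, so it determines sample sizes only up to constants. It does not give the excess risk with respect to the pixelwise Bayes rule inside mixed regions, which requires the full likelihood ratio. The procedure uses $\Theta$ and a near optimal supervised learner for $\mathcal P$, and we do not claim that it runs in polynomial time.

## 6. Proofs

We write $D$ for relative entropy and $U$ for the uniform law on a discrete cube. For two laws on $\{\pm1\}$ with means $x$ and $y$, Pinsker's inequality and the $\chi^2$ bound give
$$\tfrac12(x-y)^2\le D(x\|y)\le\frac{(x-y)^2}{1-y^2}. \tag{3}$$

### 6.1 Learners and tests

A *$(T,k)$-test* is a function $\varphi:\mathcal X^T\times\{\pm1\}^T\to[0,1]$ such that $2^{-T}\sum_v\varphi(x,v)\le e^{-k}$ for **every** $x$. Its *power* on a random sample is its expectation. Tests let us fix the spectra and work on a finite cube, which is why $\mathcal P$ can be arbitrary.

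The first lemma uses the betting construction of [21].

**Lemma 1.** *For $\delta\in(0,1/2)$ there is $C_\delta$ such that, if $T\iota(T)\ge C_\delta$, some $(T_1,T\iota(T)/64)$-test with $T\le T_1\le C_\delta T$ has power at least $1-\delta$ on supervised samples, for every $P\in\mathcal P$.*

*Proof.* Put $\iota'=\iota(T)/2$ and $L=\lceil\log_2(2/\delta)\rceil$. Learn features $f_1,\dots,f_L$ on $L$ disjoint batches of size $T$. With probability at least $1-\delta/2$, one of them, say $f$, has $G(f)\ge\iota'$. On one further batch compute
$$\mathcal E=\frac1L\sum_l\prod_j\big(1+Y_jf_l(X_j)/4\big).$$
For fixed spectra and uniform labels, $\mathcal E$ has mean $1$. So $\mathbf 1\{\log\mathcal E\ge T\iota'/32\}$, averaged over the learner's randomization, is a test of the required level.

We have $\log(1+Yf/4)\ge\zeta:=Yf/4-f^2/16$. Moreover $\mathbb E\zeta=G(f)/8+\bar Pf^2/16$ and $\mathbb E\zeta^2\le2\,\mathbb E\zeta$. By Chebyshev's inequality, $\log\mathcal E\ge T\iota'/16-\log L$ except with probability $64/(T\iota')$. This suffices when $C_\delta$ is large. ∎

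The converse adapts the forward and reverse martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1].

**Lemma 2.** *Let $\delta\le1/4$ and let $\varphi$ be a $(T,k)$-test with $k\ge150\log(1/\delta)$. There is a learner using $2T$ independent copies of $(X,V)$ with the following property. Under any law of $(X,V)$ for which $\varphi$ has power at least $1-\delta$, its output $f$ satisfies, with probability at least $1-4\delta$,*
$$2\,\mathbb E[Vf(X)]-\mathbb Ef(X)^2\ge k/(16T).$$

*Proof.* **Step 1: the learner.** Add to $(1+e^k\varphi)/2$ a nonnegative function of $x$, so that the result $\mathcal E(x,v)$ has average $1$ over $v$. By concavity of the logarithm, $\log\mathcal E\ge k\varphi-\log2$. The chain rule for the probability $2^{-T}\mathcal E(x,\cdot)$ gives
$$\mathcal E(x,v)=\prod_{j\le T}\big(1+v_jb_j(x,v_{<j})\big),\qquad|b_j|<1 .$$

For $T<t\le2T$, define a feature $h_t$ as follows. Place its argument in slot $j$, fill the other $T-1$ slots with distinct pairs among the first $t-1$ observations, and evaluate $b_j$. Then average over $j$ and over all fillings. No label is needed for the argument. The learner returns $f=(8T)^{-1}\sum_th_t$. Put $z_t=V_th_t(X_t)$.

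**Step 2: reverse time.** Let $\mathcal G_t$ be the $\sigma$-field of events invariant under permutations of the first $t$ observations. Let $\bar\varphi_t=\mathbb E[\varphi\mid\mathcal G_t]$, where $\varphi$ is evaluated on the first $T$ observations. Conditioning on $\mathcal G_t$ averages over these permutations. Jensen's inequality and $\log(1+z)\le z-z^2/4$ on $(-1,1]$ therefore give
$$\mathbb E[z_t-z_t^2/4\mid\mathcal G_t]\ge\frac1T\,\mathbb E[\log\mathcal E\mid\mathcal G_t]\ge\frac{k\bar\varphi_t-\log2}T .$$
The sequence $1-\bar\varphi_t$ is a nonnegative reverse martingale with mean at most $\delta$. By Doob's inequality, all the $\bar\varphi_t$ are at least $1/2$ with probability at least $1-2\delta$.

Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E\big[e^{-(z_t-z_t^2/8)/12}\mid\mathcal G_t\big]\le\exp\big(-\mathbb E[z_t-z_t^2/4\mid\mathcal G_t]/12\big).$$
The variables $z_{t'}$ with $t'>t$ are $\mathcal G_t$-measurable, so these bounds yield an exponential supermartingale in reverse time. By Markov's inequality, outside a further event of probability $\delta$,
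$$\sum_t(z_t-z_t^2/8)\ge k/2-\log2-12\log(1/\delta).$$

**Step 3: forward time.** Let $\mathcal F_t$ be generated by the first $t$ observations. In the same way,
$$\mathbb E\big[e^{(z_t-z_t^2/8)/24}\mid\mathcal F_{t-1}\big]\le\exp\big(\mathbb E[z_t-z_t^2/16\mid\mathcal F_{t-1}]/24\big).$$
So, outside one more event of probability $\delta$,
$$\sum_t\mathbb E[z_t-z_t^2/16\mid\mathcal F_{t-1}]\ge k/2-\log2-36\log(1/\delta)\ge k/4 .$$
The term of index $t$ is four times the value at $h_t/8$ of the concave functional $f\mapsto2\,\mathbb E[Vf]-\mathbb Ef^2$. Jensen's inequality ends the proof. ∎

### 6.2 Proof of Proposition 2

We compare label noise with erasures, one coordinate at a time. Related comparisons of channels appear in [18, 19].

**Lemma 3.** *Let $\varphi$ be a $(T,k)$-test with power at least $1-\delta$ on supervised samples for all $P\in\mathcal P$, and let $q$ be $\gamma$-informative. Put*
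$$\kappa=\gamma^4/8,\qquad T'=\lceil2T/\kappa\rceil,\qquad\alpha_0=\sqrt2\,e^{-k/4}.$$
*Then some $(T',\log(1/\alpha_0))$-test has power at least $1-2\delta-4/T-\sqrt{\alpha_0}$ on $q$-samples, for all $P\in\mathcal P$.*

*Proof.* Let $b=\mathbb E_qY$. Since $\mathbb E[VY]=\mathbb E[V(Y\mp1)]\le1\mp b$, we have $1-|b|\ge\gamma$. The channel $K$ from $Y$ to $V$ has mean $\rho(Y-b)$, where $\rho=\mathbb E[VY]/(1-b^2)\ge\gamma$.

Define an erasure channel by setting $W=Y$ with probability $\kappa/(1+bY)$, and $W=0$ otherwise. Under $q$, the law $\nu$ of $W$ gives mass $\kappa/2$ to each sign.

**Step 1: an entropy inequality.** Let $Q$ be any joint law of two vectors $Y,V\in\{\pm1\}^{T'}$. Generate $W$ from $Y$ by independent erasures. Let
$$d_j=\mathbb E\,D\big(\mathrm{law}(V_j\mid Y,V_{<j})\,\|\,K(\cdot\mid Y_j)\big).$$
We claim that
$$D(Q_W\|\nu^{\otimes T'})\le D(Q_V\|U)+\sum_jd_j . \tag{4}$$

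Put $R_j=(V_{<j},W_{>j})$ and $z_j=\mathbb E[Y_j\mid R_j]-b$. Given $R_j$, the probabilities of $W_j=\pm1$ are $\frac\kappa2(1\pm\frac{z_j}{1\pm b})$. That of $W_j=0$ is $1-\kappa+\frac{\kappa bz_j}{1-b^2}$. Bounding relative entropy by $\chi^2$,
$$A_j:=\mathbb E\,D(\mathrm{law}(W_j\mid R_j)\|\nu)\le\frac{\kappa+2\kappa^2}{\gamma^2}\,\mathbb Ez_j^2\le\frac{\rho^2}4\,\mathbb Ez_j^2 .$$

Let $B_j=\mathbb E\,D(\mathrm{law}(V_j\mid R_j)\|U)$. By (3) and Jensen's inequality,
$$\mathbb E\big(\mathbb E[V_j\mid R_j]\big)^2\le2B_j,\qquad\mathbb E\big(\mathbb E[V_j\mid R_j]-\rho z_j\big)^2\le2d_j .$$
The second bound uses that $W$ and $V$ are independent given $Y$. Hence $A_j\le B_j+d_j$.

Let $\Phi_j$ be the relative entropy of $(V_{\le j},W_{>j})$ with respect to $U\otimes\nu^{\otimes(T'-j)}$. The chain rule gives $\Phi_j-\Phi_{j-1}=B_j-A_j$. Summing over $j$ proves (4).

**Step 2: the plausible labellings.** Let $\tilde\varphi(x,w)$ apply $\varphi$ to the first $T$ unerased pairs, and equal $0$ if there are fewer than $T$. For fixed $x$, its mean under $\nu^{\otimes T'}$ is at most $e^{-k}$.

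Under the true law, the unerased pairs form a supervised sample. By Chebyshev's inequality there are fewer than $T$ of them with probability at most $2/T$. So $\mathbb E\tilde\varphi\ge1-\delta-2/T$. Define
$$A(x)=\{y:\ \mathbb E[\tilde\varphi(x,W)\mid Y=y]\ge1/2\}.$$
By Markov's inequality, $\mathbb P(Y\in A(X))\ge1-2\delta-4/T$. If $Q_Y$ is supported on $A(x)$, data processing shows that the left side of (4) is at least $k/2-\log2$.

**Step 3: the new test.** Fix $x$ and a probability $\mu$ on $A(x)$. Let $\ell$ be the density of $\mu K^{\otimes T'}$ with respect to $U$, and let $\alpha_1=\mathbb E_U\sqrt\ell$. Take
$$Q(y,v)=\mu(y)\,K^{\otimes T'}(v\mid y)\,\ell(v)^{-1/2}/\alpha_1 .$$
Then $Q_V$ has density $\sqrt\ell/\alpha_1$, and a direct computation gives
$$D(Q_V\|U)+D(Q\,\|\,\mu\otimes K^{\otimes T'})=-2\log\alpha_1 .$$
The second term is at least $\sum_jd_j$. So (4) and Step 2 give $\alpha_1\le\alpha_0$.

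By Markov's inequality, the set $\{\ell\ge1/\alpha_0\}$ has $U$-measure at most $\alpha_0$. Its complement has $\mu K^{\otimes T'}$-measure at most $\alpha_1/\sqrt{\alpha_0}\le\sqrt{\alpha_0}$.

This holds for every $\mu$. The finite dimensional minimax theorem then gives one function $\psi_{A(x)}$ of $v$, with values in $[0,1]$, such that
$$\mathbb E_U\psi_{A(x)}\le\alpha_0,\qquad\mathbb E[\psi_{A(x)}(V)\mid Y=y]\ge1-\sqrt{\alpha_0}\quad\text{for all }y\in A(x).$$
Take $\psi_\emptyset=0$. The required test is $(x,v)\mapsto\psi_{A(x)}(v)$. It is measurable because $A(x)$ takes finitely many values. Its power is as stated because $V$ is independent of $X$ given $Y$. ∎

Proposition 2 follows by applying Lemmas 1, 3 and 2 in this order, starting with $\delta/12$ in place of $\delta$. Each step changes the sample size and the exponent by a constant factor. ∎

### 6.3 Proof of Theorem 2

We first record a standard covering bound.

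**Lemma 4.** *Let $s\ge r>r_\Theta(\lambda)$. An $r$-separated subset of $\Theta$ with diameter at most $s$ has at most $e^{2\lambda s^2}$ points.*

*Proof.* Let $N_j$ be the largest size of an $r$-separated subset with diameter at most $2^{j+2}r$. Then $N_0\le e^{H(r)}$. Covering such a set by balls around a maximal $2^jr$-separated subset gives $N_j\le e^{H(2^jr)}N_{j-1}$. Thus $\log N_j\le\frac43\lambda4^jr^2$. The least $j\ge0$ with $2^{j+2}r\ge s$ satisfies $2^jr\le s$. ∎

Let $\delta=10^{-4}$. The hypothesis $N\iota\ge C\log N$ allows us to assume that $N$ and $N\iota$ are large.

**Step 1: one template is informative.** By Lemma 4 there are at most $e^{8\lambda}$ templates, hence at most $e^{8\lambda}(N+1)^2$ candidates.

The maximum of $\langle v,m\rangle$ over balanced sign vectors $v$ is the mean absolute deviation of $m$ from its median, which is at least $a$. So the template $v^*$ of a net point within $a/4$ of $m$ satisfies $\langle v^*,m\rangle\ge a/2$. By Chebyshev's inequality, $\langle v^*,Y\rangle\ge\gamma$ with probability at least $1-\delta$.

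We condition on such a $Y$. The empirical law $q^*$ of the pairs $(Y[i],v^*[i])$ is then $\gamma$-informative.

**Step 2: one candidate is good.** In an urn of $N$ balls of four colours, $t$ draws with and without replacement are within total variation distance $4t/N$ (Diaconis and Freedman [6]). For small $c_0$, the training pairs $(X[i],v^*[i])$ are therefore within distance $\delta$ of a $q^*$-sample, and they do not use $S$.

Let $b$ be the average of $Y$. By Proposition 2, with probability at least $1-2\delta$ the candidate $f^*=f_{v^*,q^*}$ satisfies
$$\langle v^*,Y\rangle\,g(f^*)-P_bf^{*2}\ge c\,\iota .$$
Since $P_b\ge(1-|b|)\bar P\ge\gamma\bar P$, this implies
$$g(f^*)\ge c\,\iota+\gamma\bar Pf^{*2}. \tag{5}$$

**Step 3: selection.** The set $S$ is uniformly random. By Chebyshev's inequality, $\operatorname{avg}_S\tilde v^*Y\ge\gamma/4$ with probability at least $1-\delta$. As in Lemma 3, it follows that $b_S=\operatorname{avg}_SY$ satisfies $1-|b_S|\ge\gamma/4$. Thus $\frac\gamma4\bar P\le P_{b_S}\le2\bar P$.

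Condition also on the order of the pixels and on the training step. The spectra in $S$ remain independent. The score of a candidate $f$ with template $v$ has mean
$$\tfrac12g(f)\operatorname{avg}_S(\tilde vY)-\tau P_{b_S}f^2 .$$
Its summands satisfy $|\zeta_i|\le2|f(X[i])|$. With $\theta=\tau/8$, this gives
$$\mathbb Ee^{\pm\theta\zeta_i}\le\exp\big\{\theta\big(\pm\mathbb E\zeta_i+\tfrac\tau2\mathbb Ef(X[i])^2\big)\big\}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ every score is within $\frac\tau2P_{b_S}f^2+x$ of its mean, where $x=C(\lambda+\log N)/N$.

By (5), the score of $f^*$ is then at least
$$\tfrac\gamma8g(f^*)-3\tau\bar Pf^{*2}-x\ge c'\iota-x .$$
The score of $\hat f$ is at most
$$\tfrac12|g(\hat f)|-\tfrac{\tau\gamma}8\bar P\hat f^2+x .$$
For small $c_1$ and $N\iota\ge C\log N$ we have $x\le c'\iota/4$. Comparing the two scores gives (2), with a constant independent of $c_1$. ∎

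### 6.4 Proof of Theorem 1(i)

Keep $\iota=\iota(c_0N)$ and $\lambda=c_1N\iota$. We prove that $\mathcal R\le Cr$, where $r=r_\Theta(\lambda)+(n\iota)^{-1/2}$. The statement then follows from the monotonicity of $\iota$ and $r_\Theta$.

Since $\mathcal R\le1$, we may assume that $r_\Theta(\lambda)<a/4$ and that $n\iota$ is large. By Theorem 2, both features satisfy (2) with probability at least $0.998$.

**Calibration.** For such a feature, with $g=g(f)$,
$$\operatorname{Var}\hat\mu_\pm\le2\bar Pf^2/n\le Cg^2/(n\iota).$$
So, with probability at least $0.999$, all four empirical means satisfy $|\hat\mu_\pm-P_\pm f|\le\eta|g|$, where $\eta=C(n\iota)^{-1/2}\le1/4$. On this event $|\hat\mu_+-\hat\mu_-|\ge|g|/2$. We can then write $\xi=m+e+z$, where
$$|e[i]|\le8\eta,\qquad z[i]=\frac{2\big(f(X[i])-P_{m[i]}f\big)}{\hat\mu_+-\hat\mu_-}.$$

Fix one half $B$. Condition on the split, on the learning set, and on the other half with its feature. Whenever that feature satisfies the bounds above, the variables $z[i]$, $i\in B$, are independent and centred, with $|z[i]|\le C/\iota$ and $\mathbb Ez[i]^2\le C/\iota$. For fixed $w\in[-2,2]^N$, Bernstein's inequality gives
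$$\mathbb P\Big(\frac1N\sum_{i\in B}w[i]z[i]>\frac{\|w\|^2}8\Big)\le e^{-c_2N\iota\|w\|^2},$$
with $c_2$ independent of $c_1$.

**Least squares.** Take for the net a maximal $r$-separated subset of $\Theta$. Let $u_1$ be a net point within $r$ of $m$. List the other points $u_2,u_3,\dots$ by increasing distance from $u_1$. Lemma 4 gives $\log j\le8\lambda\|u_j-u_1\|^2$. Hence
$$\langle z,u_j-u_1\rangle\le\tfrac14\|u_j-u_1\|^2\quad\text{for all }j,$$
except with probability $2\sum_{j\ge2}j^{-c_2/(8c_1)}$. This is at most $0.001$ for small $c_1$.

For $w=\hat m-u_1$, the definition of $\hat m$ then gives
$$\|w\|^2\le2\langle\xi-u_1,w\rangle\le\tfrac12\|w\|^2+2(r+8\eta)\|w\| .$$
So $\|\hat m-m\|\le r+4(r+8\eta)\le Cr$. ∎

### 6.5 Proofs of Theorem 1(ii) and Proposition 1

We turn an accurate estimator into a test, and the test into a learner. Each pixel carries information about the weights directly, and also indirectly by helping to learn the laws. The next lemma bounds both contributions together.

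**Lemma 5.** *Consider three independent objects:*

- *a random $\omega\in\{\pm1\}^T$ with $D(\mathrm{law}(\omega)\|U)\le k$;*
- *a uniform permutation $\sigma$ of $\{1,\dots,T\}$;*
- *a pair $(M,Y)$, where $M\in[-1,1]^N$ takes finitely many values and, given $M$, the signs $Y[i]$ are independent with means $M[i]$.*

*Put $\omega'_j=\omega_{\sigma(j)}$ and $V_i=Y[i]\omega'_i$. Let $K=\lceil4/a\rceil$ and $T\ge2(N+n+2KN)$. Then, for every $m^\circ\in[-1+a,1-a]^N$,*
$$I\big(M;\,V_{\le N},\omega'_{N+1},\dots,\omega'_{N+n}\mid\sigma\big)\le\frac{16kN}{aT}\,\mathbb E\|M-m^\circ\|^2 .$$

*Proof.* **Step 1: one sign is hard to predict.** Let
$$\beta_t=\mathbb E\big(\mathbb E[\omega'_{t+1}\mid\sigma,\omega'_{\le t}]\big)^2 .$$
By symmetry and Jensen's inequality, $\beta_t$ is nondecreasing. The chain rule and (3) give $\sum_{t<T}\beta_t\le2k$. So $\beta_t\le\beta_*:=4k/T$ for $t\le T/2$.

**Step 2: a recursion.** Let $L_l=(\omega'_{N+1},\dots,\omega'_{N+l})$ and $I(i,l)=I(M;V_{\le i},L_l\mid\sigma)$. This is nondecreasing in $l$, and $I(0,l)=0$. Fix $i\ge1$ and $l<n+2KN$. Let $\mathcal F$ be generated by $(\sigma,V_{<i},L_l)$, and put
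$$\eta=\mathbb E[\omega'_i\mid\mathcal F,M],\qquad\bar\eta=\mathbb E[\omega'_i\mid\mathcal F].$$
Given $(\mathcal F,M)$, the sign $V_i$ has mean $M[i]\eta$. Compare its law with the $\mathcal F$-measurable law of mean $m^\circ[i]\bar\eta$. By (3),
$$I(i,l)-I(i-1,l)=I(M;V_i\mid\mathcal F)\le\frac2a\Big(\mathbb E\big[(M[i]-m^\circ[i])^2\eta^2\big]+\mathbb E(\eta-\bar\eta)^2\Big).$$

For the first term, condition further on $Y$, which reveals $\omega'_{<i}$. Since $(M,Y)$ is independent of $(\omega,\sigma)$, Jensen's inequality gives $\mathbb E[\eta^2\mid M]\le\beta_{i-1+l}\le\beta_*$.

For the second term, (3) gives $\mathbb E(\eta-\bar\eta)^2\le2I(M;\omega'_i\mid\mathcal F)$. Exchanging positions $i$ and $N+l+1$ in $\sigma$ shows that this information equals $I(i-1,l+1)-I(i-1,l)$.

With $\delta_i=\mathbb E(M[i]-m^\circ[i])^2$, we obtain
$$I(i,l)\le I(i-1,l)+K\big(I(i-1,l+1)-I(i-1,l)\big)+\frac2a\beta_*\delta_i . \tag{6}$$

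**Step 3: a shrinking window.** Let $l_i=n+K(2N-i)$ and $\Sigma_i=\sum_{l=n}^{l_i}I(i,l)$. Sum (6) over $n\le l\le l_i$. The middle terms telescope, and their sum is at most
$$K\,I(i-1,l_i+1)\le\sum_{l=l_i+1}^{l_{i-1}}I(i-1,l).$$
Hence $\Sigma_i\le\Sigma_{i-1}+(2KN+1)\frac2a\beta_*\delta_i$. Now $\Sigma_0=0$ and $\Sigma_N\ge(KN+1)I(N,n)$. It follows that $I(N,n)\le\frac4a\beta_*\sum_i\delta_i$, which is the claim. ∎

**Lemma 6.** *Let $N\ge1$ and $0\le n\le N$. Let $F\subset[-1+a,1-a]^N$ be finite, with $|F|\ge2$. Suppose that some rule identifies $m$ from the image and the learning set with probability at least $0.99$, for all $m\in F$ and $P\in\mathcal P$. Then*
$$\iota(CN)\ge\frac{c\log|F|}{N(\operatorname{diam}F)^2}.$$

*Proof.* Let $T=\lceil C'N\rceil$ with $C'$ large. Consider a pool $z=(z_j^+,z_j^-)_{j\le T}$ of pairs of spectra. Draw $M$ uniformly from $F$, and draw $Y$ and $\sigma$ as in Lemma 5. Give pixel $i$ the spectrum $z_{\sigma(i)}^{Y[i]}$, and use the pairs $z_{\sigma(N+1)},\dots,z_{\sigma(N+n)}$ as the learning set. Call $z$ *good* if the rule then finds $M$ with probability at least $3/4$.

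If the pairs are independent with law $P_+\otimes P_-$, this construction reproduces the model. By Markov's inequality, such a pool is good with probability at least $0.96$.

Now fix any $z$. For $\omega\in\{\pm1\}^T$, let $z^\omega$ be the pool in which pair $j$ is swapped when $\omega_j=-1$. Let $A$ be the set of $\omega$ for which $z^\omega$ is good. If $A$ is not empty, draw $\omega$ uniformly from $A$.

The data built from $z^\omega$ are a function of $\sigma$, $V_{\le N}$ and $\omega'_{N+1},\dots,\omega'_{N+n}$. They identify $M$ with probability at least $3/4$. By Fano's inequality, the information in Lemma 5 is at least the relative entropy of Bernoulli$(3/4)$ from Bernoulli$(1/|F|)$, which is at least $\frac16\log|F|$. Since $D(\mathrm{law}(\omega)\|U)=\log(2^T/|A|)$, Lemma 5 with $m^\circ\in F$ gives
$$2^{-T}|A|\le e^{-k},\qquad k=\frac{aT\log|F|}{96N(\operatorname{diam}F)^2}. \tag{7}$$

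Define a test on $3T$ labelled spectra as follows. If either label occurs fewer than $T$ times, its value is $0$. Otherwise draw $T$ spectra of each label without replacement and pair them in order. The value of the test is the probability that this pool is good.

For fixed spectra and uniform labels, the law of the pool is invariant under swaps. So (7) shows that this is a $(3T,k)$-test. Its power on supervised samples is at least $0.96-3/T\ge7/8$.

As $\operatorname{diam}F\le2$, we have $k\ge150\log8$ for $C'$ large. Lemma 2 with $\delta=1/8$ gives $\iota(6T)\ge k/(48T)$. ∎

*Proof of Theorem 1(ii).* Let $C$ be large and suppose that $H(s)>CN\iota(CN)s^2$. Take a set $F$ attaining $H(s)$; it has at least two points. If $\mathcal R<s/2$, rounding an estimator to the nearest point of $F$ gives a rule as in Lemma 6. That lemma yields $16N\iota(CN)s^2\ge cH(s)$, a contradiction. So $\mathcal R\ge s/2$, and we take the supremum over $s$. ∎

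*Proof of Proposition 1.* Let $0\le t\le a/2$ and $P\in\mathcal P_0$. Take the pair $(P_{t+1/2},P_{t-1/2})$ and the weights $m-2t\mathbf 1$. Pixel $i$ then has law $P_{m[i]/2}$, whatever the value of $t$.

View all the data as one image of $N'=N+2n$ pixels, with laws in $\mathcal P_0$ and weights in $[-3/4,3/4]$. The weight images for the values $0$ and $t$ are at squared distance $2nt^2/N'$. If $\mathcal R<t$, these two values can be told apart with probability $0.99$. Lemma 6, without a learning set, then gives $\iota_{\mathcal P_0}(CN)\ge c/(nt^2)$. This is false when $t$ is a small multiple of the stated minimum. ∎

### 6.6 Proof of Proposition 3

The lower bounds use the classical priors of minimax testing [2, 4, 10].

**Sufficiency, Gaussian class.** With high probability each class has at least $T/3$ observations. The difference of the class means on half of them gives $Z\sim\mathcal N(\zeta,I_p)$, where $\zeta$ is $\mu_+-\mu_-$ times a factor of order $\sqrt T$. By assumption,
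$$|\zeta|^2\ge L\big(k+p_0\log(1+\sqrt{pk}/p_0)\big)$$
with $L$ as large as we wish. The bounds below follow from the Markov and Chebyshev inequalities, and hold together with probability at least $1/2$.

- If $p_0>\sqrt{pk}$, take $w=Z$. Then $w\cdot\zeta\ge|\zeta|^2/2$ and $|w|^2\lesssim|\zeta|^2+p$, while $|\zeta|^2\gtrsim L\sqrt{pk}$.
- If $p_0\le\sqrt{pk}$, obtain $w$ by soft thresholding $Z$ at the level $h$, where $h^2=4\log(1+\sqrt{pk}/p_0)$. The quadratic risk is at most $1+h^2$ at any coordinate, and at most $e^{-h^2/2}\le p_0^2/(pk)$ at a null coordinate [7]. Hence $w\cdot\zeta\ge|\zeta|^2/2$ and $|w|^2\lesssim|\zeta|^2+p_0^2/k$, while $|\zeta|^2\gtrsim Lp_0$.

In both cases $u=w/|w|$ satisfies $u\cdot\zeta\gtrsim\sqrt{Lk}$. The remaining observations give an estimate $\hat c$ of $u\cdot(\mu_++\mu_-)/2$ with error $O(T^{-1/2})$.

Put $t=\sqrt{k/T}\le1/2$. For large $L$ we have $\pm(u\cdot\mu_\pm-\hat c)\ge2t$. The feature $f(x)=t\operatorname{sign}(u\cdot x-\hat c)$ then satisfies
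$$G(f)\ge2t\,\mathbb P(|\mathcal N(0,1)|\le2t)-t^2\ge t^2=k/T .$$

**Sufficiency, Hölder class.** Split $[0,1]^p$ into $B\asymp\Delta^{-p/\alpha}$ equal cubes. Let $h$ be the piecewise constant projection of half the difference of the densities. For small enough cubes, $\|h\|_2\ge\Delta/4$. Let
$$\hat h(x)=\frac BT\sum_jY_j\mathbf 1\{X_j\text{ and }x\text{ lie in the same cube}\}.$$
Then $\mathbb E\|\hat h\|_2^2\le\|h\|_2^2+B/T$. Also $\int\hat hh$ has mean $\|h\|_2^2$ and variance at most $2\|h\|_2^2/T$. Since $T\Delta^2$ is large, with probability at least $1/2$ we have, for all $t>0$,
$$G(t\hat h)\ge t\|h\|_2^2-16t^2\big(\|h\|_2^2+B/T\big).$$
Take $t=c/(1+B/(T\Delta^2))$ and truncate $t\hat h$ to $[-1,1]$, which cannot decrease $G$. This gives $T\iota(T)\gtrsim\min(T\Delta^2,T^2\Delta^4/B)$, and hence $T\iota(T)\ge k$ when $\Delta\ge C\Delta_*$.

**Necessity.** Lemma 1 gives a $(T_1,k/64)$-test with $T_1\le CT$ and power $3/4$. When $P_+=P_-$, the labels are independent of the spectra, so the test has mean at most $e^{-k/64}$. Let $\Lambda$ be the likelihood ratio of a mixture over $\mathcal P$ with respect to such a null law. The Cauchy–Schwarz inequality gives $\log\mathbb E_0\Lambda^2\ge ck$.

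In the Gaussian case, take the null law $\mathcal N(0,I_p)$ and $\mu_\pm=\pm\theta$. Here $\theta$ has one entry $\pm\Delta/\sqrt{p_0}$, with uniform sign and position, in each of $p_0$ disjoint blocks of size $\lfloor p/p_0\rfloor$. With $x=T_1\Delta^2/p_0$,
$$\log\mathbb E_0\Lambda^2=p_0\log\Big(1+\frac{\cosh x-1}{\lfloor p/p_0\rfloor}\Big)\le\min\Big(p_0x,\ \frac{p_0^2}p(e^x-1)^2\Big).$$

In the Hölder case we may assume that $\Delta$ is small, since $\Delta_*\lesssim1$. Take the uniform null law and the densities $1\pm\Delta B^{-1/2}\sum_l\omega_l\psi_l$. The $\omega_l$ are uniform signs, and the $\psi_l$ are $B\asymp\Delta^{-p/\alpha}$ rescaled smooth bumps with disjoint supports, mean zero and $L^2$ norm one. Then
$$\log\mathbb E_0\Lambda^2\le B\log\cosh(T_1\Delta^2/B)\le\min\big(T_1\Delta^2,\ T_1^2\Delta^4/B\big).$$

In both cases, comparison with $ck$ gives $\Delta\ge c\Delta_*(T,k)$. ∎

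### 6.7 Proof of Corollary 1

The class $\Theta_d$ satisfies Assumptions 1 and 2 with $a=1/4$. The entropy bounds below are standard [5, 13].

Mark each dyadic cube of side $2^{-j}$, $j\le J$, as inside $E$, outside $E$, or meeting its boundary. The marks are coded by a tree with $O(2^{j(d-1)})$ nodes. Two images with the same marks are at squared distance at most $\beta2^{-j}$. At level $J$, one more bit per boundary cube determines the image. Hence $H(s)\lesssim s^{-2(d-1)}$, and $r_\Theta(\lambda)^2\lesssim\lambda^{-1/d}$.

If $\Delta\ge C\Delta_*(N,\varepsilon^{-d})$, Proposition 3 gives $N\iota(cN)\ge L\varepsilon^{-d}$, with $L$ as large a constant as we wish. Theorem 1(i) and $n\ge N\varepsilon^{d-1}$ then give $\mathcal R^2\le C(L^{-1/d}+L^{-1})\varepsilon\le\varepsilon$.

Conversely, choose $j$ with $4\varepsilon<2^{-j}/8\le8\varepsilon$. The range of $\varepsilon$ ensures that $3\le j\le J$. Attach to one half of $[0,1]^d$ any subset of the $2^{j(d-1)}$ adjacent cubes of side $2^{-j}$. The resulting images belong to $\Theta_d$. The Varshamov–Gilbert lemma gives $H(s)\gtrsim2^{j(d-1)}$ at $s^2=2^{-j}/8$.

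If $\mathcal R^2\le\varepsilon<s^2/4$, Theorem 1(ii) forces
$$CN\iota(CN)\ge H(s)/s^2\gtrsim\varepsilon^{-d}.$$
Proposition 3 then gives $\Delta\ge c\Delta_*(N,\varepsilon^{-d})$. ∎
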